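# Minimax Regret for Contextual Semibandits with a Supervised Learning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual semibandits, a learner repeatedly ranks $L$ of $K$ items, observes feedback on the ranked items, and competes with $N$ policies. For unit position weights, the best known regret is $\tilde O(\sqrt{KLT\log N})$, with or without computational constraints. We show that this rate is not optimal when all rankings are valid: the minimax regret is $\Theta(\min\{LT,\sqrt{(K+L^2)T\log N}\})$ for $K\ge 2L$ and $N\ge K^2$. Once $T\ge K\ln N$, we also determine the minimax regret up to universal constants for every nonnegative weight vector. The gain over earlier bounds can be a factor of $L$. Our algorithm uses the policy class only through a supervised learning oracle, and the number of oracle calls grows as $\sqrt T$. The guarantee extends to signed weights and constrained rankings.

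## 1 Introduction

Search engines and recommenders show lists, and they record how the user responds to each entry. *Contextual semibandits* model this interaction. In each round the learner sees a context, chooses an ordered list of items, and observes a value for each chosen item. Its reward is a weighted sum of these values, with weights $w$ attached to the positions. It competes with the best policy in a class too large to enumerate.

Krishnamurthy, Agarwal and Dudík [12] reduced this problem to supervised learning. Their main theorem states that, for known weights, the algorithm VCEE has regret

$$
\tilde O\Big(\frac{\|w\|_2^2}{\|w\|_1}\,L\sqrt{KT\log N/p_{\min}}\Big) \tag{1}
$$

with about $T^{3/2}$ oracle calls. Here $p_{\min}\in[1,L]$ depends on which rankings are valid, and equals $L$ when all of them are.

VCEE mostly draws a policy and shows that policy's ranking. It may therefore observe all the items of a rarely drawn policy together, or none of them. A learner can instead recombine the rankings of many policies, keeping the same expected reward and obtaining better estimates. We determine how much this is worth. Our contributions are as follows.

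1. For unit weights and unconstrained rankings, we give an algorithm, SREE, with regret $O(\sqrt{(K+L^2)T\log N})$. This improves (1) by a factor of order $\min\{\sqrt L,\sqrt{K/L}\}$. For $\sqrt K\le L\le K/2$, it equals the full-information rate. The number of oracle calls grows as $\sqrt T$.

2. For every nonnegative $w$, SREE has regret $O(\sqrt{(\|w\|_1^2+K\,\Gamma(w))T\log N})$, where $\Gamma(w)$ is given explicitly in (2). We prove a matching lower bound for each $w$. For geometrically decaying weights, the gain over (1) is a factor of $L$.

3. We extend the upper bound to signed weights and constrained rankings. If valid rankings can exchange $d$ items at a time, the unit-weight regret is $O(\sqrt{(dK+L^2)T\log N})$, and this dependence on $d$ is tight.

| Algorithm | Regret | Oracle calls |
|---|---|---|
| Kale et al. [11] | $\sqrt{KLT\log N}$ | not oracle-based |
| VCEE [12] | $\sqrt{KLT\log N}$ | $T^{3/2}\sqrt{K/(L\log N)}$ |
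| SREE (Theorem 1) | $\sqrt{(K+L^2)T\log N}$ | $\sqrt{KT/\log N}+K^2L^3\log N$ |
| Lower bound (Theorem 2) | $\min\{LT,\sqrt{(K+L^2)T\log N}\}$ | any |

*Table 1: Bounds for arbitrary policy classes with $w=\mathbf 1$ and all rankings valid. Logarithmic factors are omitted, but the regret bounds in the last two rows hide only universal constants.*

**Related work.** The closest results are [12], which extends the contextual bandit algorithm of Agarwal et al. [2], and the exponential-weights algorithm of Kale et al. [11]. Later improvements that we know of assume more structure. Erez and Koren [7] obtain regret $\tilde O(N+\sqrt{sLT\log N})$ for $s$-sparse rewards. Qin and Zhang [13] obtain $\tilde O(\sqrt{KLT\log|\mathcal G|})$ for general action sets when the mean reward lies in a known class $\mathcal G$.

Vural et al. [17] save a factor of up to $\sqrt L$ when the policies are $L$-fold combinations of $N_r$ underlying experts. Their lower bound $\sqrt{KLT\log N_r/\log K}$ concerns $\binom{N_r}{L}$ policies, so it is consistent with ours. For $L=1$, Chase et al. [5] determine the adversarial minimax rate. Our lower bound uses i.i.d. data and allows any $L$.

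Several of our tools are borrowed. We use swap rounding [6], a form of dependent rounding [9], and analyze it by concavity as in [10]. Negatively correlated sampling appears in semibandits in [15, 17], and exposure vectors are standard in fair ranking [16]. Our estimator is a position-wise form of logarithmic smoothing [14]. That such pessimistic estimates need coverage of only the optimal policy is known from offline learning [8, 14]. Our exploration constraints descend from [2, 12], and we solve them by a local search resembling that of [3]. The reverse martingale argument follows Aden-Ali et al. [1].

## 2 Preliminaries

There are $K$ items. A *ranking* $A=(a_1,\dots,a_L)$ is a tuple of distinct items, which we also treat as a set. A class $\Pi$ of $N\ge2$ policies maps contexts to rankings. Each context $x$ has a known set $\mathcal F_x\supseteq\{\pi(x):\pi\in\Pi\}$ of valid rankings. In [12] this inclusion is an equality.

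In round $t$, a triple $(x_t,y_t,\xi_t)$ is drawn i.i.d., with $y_t\in[0,1]^K$. The learner sees $x_t$, plays $A_t\in\mathcal F_{x_t}$, and observes $y_t(a)$ for $a\in A_t$. The reward of a ranking is $r_t(A)=\sum_\ell w_\ell y_t(a_\ell)+\xi_t$. With $\pi^\star$ the policy of highest expected reward,

$$\mathrm{Regret}=\sum_{t=1}^T \big[r_t(\pi^\star(x_t))-r_t(A_t)\big].$$

Both $T$ and $w$ are known. We rescale so that $\|w\|_\infty=1$ and write $B=\|w\|_1$.

Let $z_{t,\ell}(a)$ be $y_t(a)$ if $w_\ell\ge0$ and $1-y_t(a)$ otherwise. Then $Z_t(A)=\sum_\ell|w_\ell|z_{t,\ell}(a_\ell)\in[0,B]$ differs from $r_t(A)$ by a term independent of $A$, so we use it as the reward. Write $Z_t(\pi)=Z_t(\pi(x_t))$, $\mathcal R(\pi)=\mathbb E Z_t(\pi)$ and $\mathrm{Reg}(\pi)=\mathcal R(\pi^\star)-\mathcal R(\pi)$. These extend linearly to distributions over $\Pi$. The average over a sample $H$ of contexts is $\hat{\mathbb E}_H$.

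The oracle AMO is that of [12]. Given triples $(x_i,y_i,v_i)$ with $y_i\in\mathbb R^K$ and $v_i\in\mathbb R^L$, it returns a policy maximizing $\sum_i\sum_\ell v_{i,\ell}\,y_i(\pi(x_i)_\ell)$. Ties are broken by a fixed rule.

The *exposure* of a ranking is $\phi_A=\sum_\ell w_\ell e_{a_\ell}\in\mathbb R^K$. The reward depends on $A$ only through $\phi_A$, and does so affinely. We consider two settings, each with its own parameter $\gamma$.

**Setting I: all rankings are valid and $w\ge0$.** Order the positions so that $1=w_1\ge\dots\ge w_L$. Let $U_\ell=\sum_{i\le\ell}w_i$ and $V_\ell=\sum_{i\le \ell}w_i^2$. Let $J_\ell$ be the largest $J\le L$ such that the $J$ smallest weights sum to at most $U_\ell$. Thus $J_\ell$ counts the observations that the exposure of the top $\ell$ positions can buy. Set

$$\gamma=\Gamma(w):=\max_{\ell\le L}V_\ell/J_\ell. \tag{2}$$

**Example 1.** We have
$$\max\{w_L,\ \|w\|_2^2/L\}\le\Gamma(w)\le\min\{1,\ 2B/L\}.$$
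The lower bounds come from $\ell=1$ and $\ell=L$. The upper bounds follow from $J_\ell\ge\ell$ and $V_\ell\le U_\ell\le(J_\ell+1)B/L$. Hence $\Gamma(\mathbf 1)=1$. The DCG weights $w_\ell=1/\log_2(1+\ell)$ have $\Gamma=\Theta(1/\log(1+L))$. The weights $w_\ell=2^{1-\ell}$ have $\Gamma=\Theta(1/L)$.

**Setting II: $w$ is arbitrary and each $\mathcal F_x$ admits $d$-exchanges.** This means that, given $A,A'\in\mathcal F_x$ with different item sets, we can efficiently find $\tilde A,\tilde A'\in\mathcal F_x$ with

$$\mathbf 1_{\tilde A}+\mathbf 1_{\tilde A'}=\mathbf 1_A+\mathbf 1_{A'},\qquad \phi_{\tilde A}+\phi_{\tilde A'}=\phi_A+\phi_{A'},\qquad 1\le|A\setminus\tilde A|\le d. \tag{3}$$

Here $\gamma$ is the sum of the $d$ largest values of $w_\ell^2$.

**Example 2.** Every family admits $L$-exchanges, by taking $\tilde A=A'$ and $\tilde A'=A$. The family of all rankings admits $1$-exchanges, even if each position has its own list of eligible items (Lemma 3). For $w=\mathbf 1$, so do the bases of a matroid, by symmetric basis exchange.

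In both settings we put

$$W=B^2+K\gamma,\quad b_\ell=\max\{1,w_\ell^2/\gamma\},\quad \beta_\ell=\min\{1,w_\ell^2/\gamma\},\quad b=\max\{1,1/\gamma\},\quad \bar K=bK.$$

Then $b_\ell\le b\le L$. Also $b=1$ for unit weights and throughout Setting II. We will use

$$\gamma b_\ell\beta_\ell=w_\ell^2,\qquad \gamma\sum_\ell b_\ell\le W,\qquad K/b\le W\le 2K\|w\|_2^2. \tag{4}$$

## 3 Semibandits with known weights

SREE has three parts: a sampler, a reward estimator, and a procedure for choosing the policies to explore.

The sampler converts a distribution over rankings into a more informative one with the same expected reward.

**Lemma 1.** *Consider an explicitly listed distribution on $\mathcal F_x$ that puts item $a$ in position $\ell$ with probability $P_{\ell a}$. In polynomial time, one can draw $A\in\mathcal F_x$ and compute $p(a)=\Pr(a\in A)$ so that the following hold.*

- *(S1) $\mathbb E\,\phi_A(a)=\sum_\ell w_\ell P_{\ell a}$ for all $a$.*
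- *(S2) $p(a)\ge\frac18\min\{1,\sum_\ell b_\ell P_{\ell a}\}$ for all $a$.*
- *(S3) For distinct items $a_1,\dots,a_L$ and numbers $u_\ell>-1$ that are all nonnegative or all nonpositive,*
$$\mathbb E\prod_\ell\big(1+u_\ell\mathbf 1(a_\ell\in A)\big)^{\beta_\ell}\le\exp\Big(\sum_\ell\beta_\ell u_\ell\, p(a_\ell)\Big).$$

The estimator is designed to fit (S3). Given $\lambda>0$ and the marginals $p_t$ of round $t$, write $a_\ell=\pi(x_t)_\ell$ and set

$$\hat Z_t(\pi)=\frac1\lambda\sum_{\ell:\ w_\ell\ne0,\ a_\ell\in A_t}\beta_\ell\ln\Big(1+\frac{\lambda|w_\ell|\,z_{t,\ell}(a_\ell)}{\beta_\ell\,p_t(a_\ell)}\Big). \tag{5}$$

Exploration uses a *committee* $S$, which is a finite multiset of policies. Define

$$k_S(a|x)=\sum_{\pi\in S}\sum_\ell b_\ell\mathbf 1(\pi(x)_\ell=a),\qquad F_S(x)=b\sum_a\ln\Big(1+\frac{k_S(a|x)}b\Big),$$

$$g_S(\pi,x)=F_{S+\pi}(x)-F_S(x)=b\sum_\ell\ln\Big(1+\frac{b_\ell}{b+k_S(\pi(x)_\ell|x)}\Big). \tag{6}$$

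The gain $g_S(\pi,x)$ is large when $S$ covers the items of $\pi(x)$ poorly. Given policy costs $c(\pi)$, write $c(S)=\sum_{\pi\in S}c(\pi)$. We build committees with two procedures.

> **Cover$(H,c)$.** Start from $S=\emptyset$ and repeat the following. If some $\pi\in S$ has $\hat{\mathbb E}_H\,g_{S-\pi}(\pi,x)<c(\pi)/2$, delete one copy of it. Otherwise, if some $\pi\in\Pi$ has $\hat{\mathbb E}_H\,g_S(\pi,x)>c(\pi)$, insert it. Otherwise return $S$.
>
> **Repair$(S,H',c)$.** Start from $S'=\emptyset$. While $c(S')\le2\bar K$ and some $\pi\in\Pi$ has $\hat{\mathbb E}_{H'}\,g_{S+S'}(\pi,x)>6c(\pi)$, add that policy to $S'$. Return $S+S'$ if $c(S')\le2\bar K$, and $S$ otherwise.

**Lemma 2.** *If $c\ge4\epsilon>0$, then Cover makes at most $(\bar K/\epsilon)\ln(3+\bar K/\epsilon)$ updates. Its output satisfies $c(S)\le2\bar K$ and $\hat{\mathbb E}_H\,g_S(\pi,x)\le c(\pi)$ for all $\pi\in\Pi$.*

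The algorithm runs in epochs $m=1,\dots,M$. Epoch $m$ has $2n_m$ rounds, where $n_m=2^{m-1}$, and epoch $M$ is cut off at round $T$. Let $\psi=2000$ and

$$\Lambda_m=\ln\frac{2^{M-m+5}N}{\delta},\quad \lambda_m=\sqrt{\frac{\Lambda_m}{Wn_m}},\quad\epsilon_m=\lambda_mW,\quad\kappa_m=\ln\Big(3+\frac{\bar K}{\epsilon_m}\Big).$$

Call epoch $m$ *late* if $4Bb^2\bar K\kappa_m\lambda_m\le1$, and *early* otherwise. Epoch 1 is early because $W\le 2K^2$.

> **Algorithm 1: SREE (Spread-and-Round Explore-Exploit)**
>
> Set $\eta_0\equiv0$. For $m=1,\dots,M$:
>
> 1. Let $\hat\pi$ maximize $\eta_{m-1}$. Define $\widehat{\mathrm{Reg}}_{m-1}(\pi)=\eta_{m-1}(\hat\pi)-\eta_{m-1}(\pi)$ and $c_m(\pi)=4\epsilon_m+\widehat{\mathrm{Reg}}_{m-1}(\pi)/\psi$.
> 2. If the epoch is late, let $H$ and $H'$ be the contexts in the first and second halves of epoch $m-1$. Use $S_t=\mathrm{Repair}(\mathrm{Cover}(H,c_m),H',c_m)$ throughout the epoch.
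> 3. In each round $t$ of the epoch:
>    - Observe $x_t$ and give it an independent uniform tag in $[0,1]$.
>    - If the epoch is early, let $S_t=\mathrm{Cover}(H_t,c_m)$. Here $H_t$ lists the contexts of the current epoch up to *and including* $x_t$, sorted by tag.
>    - Let $Q_t$ put mass $\epsilon_m/\bar K$ on each member of $S_t$ and the remaining mass on $\hat\pi$.
>    - Play $A_t$, drawn by applying Lemma 1 to the law of $\pi(x_t)$ with $\pi\sim Q_t$.
> 4. If $m<M$, let $\eta_m(\pi)$ be the average of $\hat Z_t(\pi)$, with $\lambda=\lambda_m$, over the first half of the epoch.

Every committee used has $c_m(S_t)\le4\bar K$. Hence $|S_t|\le\bar K/\epsilon_m$, and $Q_t$ is a distribution.

**Theorem 1.** *In Setting I or II, for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, SREE has*

$$\mathrm{Regret}\le C\sqrt{(\|w\|_1^2+K\gamma)\,T\ln(N/\delta)},$$

*where $C$ is a universal constant. It makes*
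$$\tilde O\big(b^{3/2}\sqrt{KT/\ln(N/\delta)}+b^{12}K^2L^3\ln(N/\delta)\big)$$
*calls to AMO and otherwise runs in polynomial time. Here $\tilde O$ hides powers of $\log(2KT)$.*

Up to a constant, this regret bound is never worse than (1). Indeed, the coefficient of $\sqrt{T\log N}$ in (1) is at least $\|w\|_2\sqrt{KL/p_{\min}}$, while ours is at most $\|w\|_2\sqrt{2K}$ by (4).

For $w=\mathbf 1$ in Setting I we get the entry of Table 1. For $w_\ell=2^{1-\ell}$ we get $\sqrt{(K/L)T\log N}$, where (1) gives $\sqrt{KLT\log N}$. For $w=\mathbf 1$ in Setting II we get $\sqrt{(dK+L^2)T\log N}$. Thus the familiar rate $\sqrt{KLT\log N}$ corresponds to the least favorable constraints, $d=L$.

The authors of [12] anticipated that epochs would reduce the oracle complexity of VCEE to order $\sqrt T$. At our smaller regret, we need the Repair step to obtain this.

The sampler also improves the adversarial bound of [11], if policies may be enumerated.

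**Proposition 1.** *In Setting I or II, for any fixed sequence $(x_t,y_t)$, exponential weights with the sampler of Lemma 1 has expected regret at most $\sqrt{34\,WT\ln N}$ against every policy.*

## 4 Lower bounds

The two terms of $W$ have different sources. The term $\|w\|_1^2$ is present even with full information. The term $K\Gamma(w)$ is the cost of finding a policy hidden among many random ones. Neither can be reduced.

**Theorem 2.** *Let $K\ge2L$ and $N\ge K^2$. There is a universal $c_0>0$ such that every algorithm has at least the following expected regret on some i.i.d. instance with at most $N$ policies.*

*(a) In Setting I, for every $w$ and every $T\ge K\ln N$:*
$$c_0\sqrt{(\|w\|_1^2+K\Gamma(w))\,T\ln N}.$$

*(b) In Setting I with $w=\mathbf 1$, for every $T$:*
$$c_0\min\big\{LT,\sqrt{(K+L^2)T\ln N}\big\}.$$

*(c) For $w=\mathbf 1$, every $d$ dividing $K$ and $L$, some family admitting $d$-exchanges, and every $T$:*
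$$c_0\min\big\{LT,\sqrt{(dK+L^2)T\ln N}\big\}.$$

If $N\ge2K^{L+1}$, these bounds also hold under the convention $\mathcal F_x=\{\pi(x):\pi\in\Pi\}$ of [12]. To see this, apply the theorem with $\lfloor N/2\rfloor$ policies and add all valid constant policies. This cannot decrease the expected regret.

## 5 Proof sketches

We describe the main steps here. The appendices contain complete proofs.

**Proof of Theorem 1.** Take $w=\mathbf 1$. If the chosen items are negatively correlated, an importance-weighted estimate of a policy's reward has second moment at most $L^2+\sum_\ell1/p(a_\ell)$. Without this property the bound is $L\sum_\ell 1/p(a_\ell)$. Since exploration keeps $\sum_\ell1/p(a_\ell)$ of order $K$, rounding replaces $KL$ by $K+L^2$. For unequal weights, we first move rarely shown items from heavy to light positions, where the same exposure buys more observations.

The main difficulty is that a committee fitted to a sample must cover $\pi^\star$ on new contexts. A union bound over committees of size $K/\epsilon_m$ gives an error of order $(KL/W)\epsilon_m$, which can be $L$ times too large. In early epochs we avoid generalization altogether: the current context belongs to the sample, and exchangeability controls its coverage. In late epochs we repair the committee on an independent sample. We show that the repair is smaller by a factor of $L$, so a union bound over repairs is affordable.

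**Proof of Theorem 2.** The policies choose random items for the top $j$ positions, and one policy's items are slightly better than the rest. The other positions hold anchor items. The anchors are good enough that buying many more than $J_j$ observations per round is expensive, but not so good that promoting them cancels the regret. A counting argument shows that no affordable set of observations overlaps heavily with many policies. A change of measure then shows that the learner usually misses the good one.

## 6 Discussion

For unconstrained rankings and nonnegative weights, the minimax regret is governed by $\|w\|_1^2+K\Gamma(w)$, and a supervised learning oracle suffices to attain it. We have not optimized constants. Two questions remain.

1. Can the additive term in the oracle complexity be removed? It comes from the early epochs, so our improvement in oracle calls applies only to sufficiently long horizons.
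2. What is the minimax regret for each fixed family of valid rankings, or for signed weights? Theorem 2(c) shows tightness only for the worst family with a given $d$.

## Appendix A: Analysis of the Sampler

**Lemma 3.** *The family of all rankings admits $1$-exchanges. This remains true if each position has its own set of eligible items.*

*Proof.* Choose $\ell_1$ with $a_{\ell_1}\notin A'$. While $a'_{\ell_i}\in A$, let $\ell_{i+1}$ be its position in $A$. This successor map is injective and never takes the value $\ell_1$. The positions are therefore distinct, and the process stops at some $\ell_k$ with $a'_{\ell_k}\notin A$.

Swap the entries of $A$ and $A'$ at positions $\ell_1,\dots,\ell_k$. The new item sets are $A-a_{\ell_1}+a'_{\ell_k}$ and $A'+a_{\ell_1}-a'_{\ell_k}$. Each position holds the same two items as before, so eligibility and total exposure are preserved. ∎

**Lemma 4 (Rounding).** *Suppose $\mathcal F_x$ admits $d$-exchanges and any $d$ of the $\beta_\ell$ sum to at most $1$. Given a listed distribution on $\mathcal F_x$, one can efficiently draw $A\in\mathcal F_x$ that satisfies (S3) and has the same item marginals and expected exposure.*

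*Proof.* Take two entries $(A,q)$ and $(A',q')$ of the list, where $q$ and $q'$ are their probabilities.

If their item sets differ, find $\tilde A,\tilde A'$ as in (3). With probability $q'/(q+q')$ replace $A$ by $\tilde A$, and otherwise replace $A'$ by $\tilde A'$. The first identity in (3) gives $\tilde A\setminus A\subseteq A'\setminus A$ and $A\setminus\tilde A\subseteq A\setminus A'$. So either replacement decreases $|A\setminus A'|$.

Once the item sets agree, merge the two entries into one of weight $q+q'$. Its ranking is $A$ with probability $q/(q+q')$ and $A'$ otherwise. Continue until one entry remains.

By (3), the average exposure of the list and its vector $p$ of item marginals are martingales. Merging leaves $p$ unchanged. An exchange moves $p$ along $v=\mathbf 1_{\tilde A}-\mathbf 1_A$, which has at most $d$ entries $+1$ and at most $d$ entries $-1$.

Let $G(p)=\prod_\ell(1+u_\ell p(a_\ell))^{\beta_\ell}$ and $s_\ell=u_\ell v(a_\ell)/(1+u_\ell p(a_\ell))$. The second derivative of $G$ along $v$ is

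$$G\cdot\Big[\Big(\sum_\ell\beta_\ell s_\ell\Big)^2-\sum_\ell\beta_\ell s_\ell^2\Big].$$

Since the $u_\ell$ share a sign, at most $d$ of the $s_\ell$ are positive and at most $d$ are negative. The square of $\sum_\ell\beta_\ell s_\ell$ is at most the sum of the squares of its positive and negative partial sums. By Cauchy–Schwarz on each partial sum, this is at most $\sum_\ell\beta_\ell s_\ell^2$.

Thus $G$ is concave along every move, and $G(p)$ is a supermartingale. Hence $\mathbb E\,G(\mathbf 1_A)$ is at most the initial value of $G$, and $1+s\le e^s$ gives (S3). ∎

In Setting II we have $b_\ell=1$ and $\beta_\ell=w_\ell^2/\gamma$, so Lemma 4 proves Lemma 1. Setting I needs one more step.

**Lemma 5 (Spreading).** *In Setting I, one can compute from $P$ a nonnegative matrix $P'$ with unit row sums and $w^\top P'=w^\top P$, whose column sums $p(a)$ are at most $1$ and satisfy (S2).*

*Proof.* Let $V_0=0$. Let $f_{\ell i}$ be the length of the intersection of the intervals

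$$\big(V_{\ell-1}/(2\gamma),\ V_\ell/(2\gamma)\big]\quad\text{and}\quad(L-i,\ L-i+1].$$

The first interval lies in $(0,J_\ell/2]$ by (2). Hence $\sum_if_{\ell i}=w_\ell^2/(2\gamma)$.

Suppose $f_{\ell i}>0$. Then $w_\ell>0$ and $L-i<J_\ell/2$. So more than half of the $J_\ell$ lightest positions have weight at least $w_i$, and

$$w_i\le \frac{2U_\ell}{J_\ell}\le\frac{2V_\ell}{w_\ell J_\ell}\le\frac{2\gamma}{w_\ell}.$$

It follows that

$$\sum_if_{\ell i}w_i\le w_\ell,\qquad\sum_\ell f_{\ell i}\le1, \tag{7}$$

where the second inequality holds because the first family of intervals is disjoint. The first inequality gives $\sum_{i\le\ell}f_{\ell i}\le1$. Therefore $f_\ell:=\sum_{i>\ell}f_{\ell i}\ge w_\ell^2/(2\gamma)-1$.

Let $p^0(a)=\sum_\ell P_{\ell a}$ and $s(a)=\frac14\sum_\ell f_\ell P_{\ell a}$. Let $\theta_a$ be the largest number in $[0,1]$ with $p^0(a)+\theta_as(a)\le1$. Define

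$$P'=P+\frac14\sum_{\ell<i:\ f_{\ell i}>0}\ \sum_{a,a'}f_{\ell i}\,\theta_aP_{\ell a}P_{ia'}\Big(e_i-\frac{w_i}{w_\ell}e_\ell\Big)(e_a-e_{a'})^\top .$$

Each summand has zero row sums and is annihilated by $w^\top$.

The negative contributions fall on entries $(i,a')$ and $(\ell,a)$. By (7), each of these two kinds removes at most a quarter of any entry of $P$. Thus $P'\ge P/2$. The positive contributions to entries $(i,a)$ add $\theta_as(a)$ to column $a$, so

$$p(a)\ge p^0(a)/2+\theta_as(a).$$

Each summand changes the column sums by its coefficient times $(1-w_i/w_\ell)(e_a-e_{a'})$, and $0\le w_i/w_\ell\le1$. Hence $p(a)\le p^0(a)+\theta_as(a)\le1$.

If $\theta_a<1$, then $p(a)\ge1-p^0(a)/2\ge1/2$. If $\theta_a=1$, then $p(a)\ge\sum_\ell(1/2+f_\ell/4)P_{\ell a}\ge\frac18\sum_\ell b_\ell P_{\ell a}$. ∎

To prove Lemma 1 in Setting I, pad $P'$ with $K-L$ rows to make it doubly stochastic. The Birkhoff–von Neumann decomposition then expresses $P'$ as a mixture of at most $K^2$ rankings. Apply Lemma 4 to this mixture with $d=1$, which is allowed by Lemma 3 and $\beta_\ell\le1$. ∎

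## Appendix B: Proof of the Regret Bound in Theorem 1

We show that the committees cover $\pi^\star$, deduce that the estimates are accurate enough, and then induct over epochs.

Let $q_m=Ne^{-\Lambda_m}=2^{m-M-5}\delta$. Within an epoch we drop the index $m$ from $\Lambda,\lambda,\epsilon,\kappa,c,q$. We repeatedly use

$$\Lambda/n_m=\lambda\epsilon,\qquad B\sqrt{\Lambda/n_m}\le\epsilon. \tag{8}$$

Write $\bar g_S(x)=\min\{B,g_S(\pi^\star,x)\}$. For $m<M$, let $G_m$ be the average of $\bar g_{S_t}(x_t)$ over the first half of epoch $m$.

**Exchangeability.** In an early epoch, condition on all earlier epochs, which fixes $c$ and $\hat\pi$. Number the rounds from $1$, and let $\zeta_i$ consist of $x_i$, $y_i$ and the tag. Let $\mathcal G_i$ be generated by the unordered set $\{\zeta_1,\dots,\zeta_i\}$ and by $\zeta_{i+1},\zeta_{i+2},\dots$. These $\sigma$-fields grow as $i$ decreases, and $S_i$ is $\mathcal G_i$-measurable. For any bounded $f$, the variable $f(S_i,\zeta_i)$ is $\mathcal G_{i-1}$-measurable and

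$$\mathbb E[f(S_i,\zeta_i)\mid\mathcal G_i]=\frac1i\sum_{j\le i}f(S_i,\zeta_j). \tag{9}$$

We may therefore apply martingale inequalities in reverse time.

**Lemma 6.** *For $m<M$, with probability at least $1-7q$, we have $G_m\le26\,c(\pi^\star)$.*

*Proof.* **Early epochs.** If $\Lambda>n_m$, then $G_m\le B\le\epsilon$. Otherwise, (9) and Lemma 2 give $\mathbb E[\bar g_{S_i}(x_i)\mid\mathcal G_i]\le c(\pi^\star)$. By Lemma 11(a) and (8), except with probability $q$,
$$G_m\le2c(\pi^\star)+B\Lambda/n_m\le2c(\pi^\star)+\epsilon.$$

**Late epochs.** The samples $H$ and $H'$ each have size $n_m/2$. Let $S=\mathrm{Cover}(H,c)$. Both $c$ and $S$ are independent of $H'$, because $\eta_{m-1}$ uses only the first half of epoch $m-1$.

Call a committee *small* if it has at most $1+\bar K/(2\epsilon)$ members. Write $\Delta_{S_0,S'}=F_{S_0+S'}-F_{S_0}$. For small $S'$,
$$0\le\Delta_{S_0,S'}\le\bar K\ln(1+|S'|)\le\bar K\kappa.$$
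Let $\rho=2\bar K\kappa\Lambda/n_m$. Since the epoch is late, $\rho\le\epsilon/(2Bb^2)$ and $4B\lambda\le1$.

Each of the following statements fails with probability at most $2q$.

- (i) For all $S_0$ and all nonempty small $S'$: $\ \mathbb E\Delta_{S_0,S'}\le2\hat{\mathbb E}_H\Delta_{S_0,S'}+2\rho(|S_0|+|S'|)$.
- (ii) For all nonempty small $S'$: $\ \hat{\mathbb E}_{H'}\Delta_{S,S'}\le2\mathbb E\Delta_{S,S'}+\rho|S'|$.
- (iii) For all $S'$: $\ \mathbb E\bar g_{S+S'}\le2\hat{\mathbb E}_{H'}\bar g_{S+S'}+4B\lambda\epsilon(|S'|+1)$.

Here $\mathbb E$ is over a fresh context. For (i), apply Lemma 11(a) with $u=j\Lambda$ to the at most $jN^j$ pairs of total size $j$, and use $\sum_{j\ge1} jq^j\le2q$. For (ii) and (iii), condition on $S$. Then use $u=j\Lambda$ and $u=(j+1)\Lambda$, respectively, for the at most $N^j$ committees of size $j$.

Now let $S'$ be the committee at the end of the loop in Repair. It is small, since its cost before the last addition was at most $2\bar K$. Summing the gains of its members gives $\hat{\mathbb E}_{H'}\Delta_{S,S'}\ge6c(S')$. Gains decrease as a committee grows, so Lemma 2 gives
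$$\hat{\mathbb E}_H\Delta_{S,S'}\le\sum_{\pi\in S'}\hat{\mathbb E}_H\,g_S(\pi,x)\le c(S').$$
Applying (ii) and then (i),

$$6c(S')\le4c(S')+4\rho|S|+5\rho|S'|.$$

This also holds when $S'$ is empty. Since $5\rho|S'|\le c(S')$ and $|S|\le\bar K/(2\epsilon)$, we obtain

$$c(S')\le4\rho|S|\le\frac{\bar K}{Bb^2}\le\min\Big\{\bar K,\frac WB\Big\},$$

where the last step uses (4).

So Repair stopped because no policy violated its condition, and it returned $S+S'$. Moreover, $|S'|\le W/(4B\epsilon)=1/(4B\lambda)$. By (iii), $\mathbb E\bar g_{S+S'}\le12c(\pi^\star)+2\epsilon$.

Finally, apply Lemma 11(a) to the fresh contexts of epoch $m$. Except with probability $q$, it gives $G_m\le24c(\pi^\star)+5\epsilon\le26c(\pi^\star)$. ∎

**Lemma 7.** *For $m<M$, with probability at least $1-4q$,*

$$\eta_m(\pi)\le\mathcal R(\pi)+2\epsilon\ \text{ for all }\pi,\qquad\eta_m(\pi^\star)\ge\mathcal R(\pi^\star)-10\epsilon-16G_m.$$

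*Proof.* Fix $\pi$ and $t$, and let $\mathbb E_t$ average over the sampler in round $t$ only. Positions of zero weight can be ignored. With $a_\ell=\pi(x_t)_\ell$, write $p_\ell=p_t(a_\ell)$, $z_\ell=z_{t,\ell}(a_\ell)$ and $\nu_\ell=\lambda|w_\ell|/\beta_\ell$.

Apply (S3) with $u_\ell=\nu_\ell z_\ell/p_\ell$, and again with $u_\ell=-\nu_\ell z_\ell/(p_\ell+\nu_\ell z_\ell)$. In both cases take $u_\ell=0$ if $p_\ell=0$. This gives

$$\mathbb E_t\,e^{\lambda\hat Z_t(\pi)}\le e^{\lambda Z_t(\pi)},\qquad\mathbb E_t\,e^{-\lambda\hat Z_t(\pi)}\le e^{-\lambda Z_t(\pi)+\lambda\,\mathrm{bias}_t(\pi)}, \tag{10}$$

where $\mathrm{bias}_t(\pi)=\sum_\ell|w_\ell|\nu_\ell/(p_\ell+\nu_\ell)\le B$.

By (4), $|w_\ell|\nu_\ell=\lambda\gamma b_\ell$, so $\nu_\ell\ge\lambda\gamma$. Each committee member has mass $\epsilon/\bar K\ge\lambda\gamma/b$. Writing $k_\ell=k_{S_t}(a_\ell|x_t)$, property (S2) gives $p_\ell\ge\frac18\min\{1,\lambda\gamma k_\ell/b\}$. Therefore

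$$\mathrm{bias}_t(\pi)\le\sum_\ell\frac{\lambda\gamma b_\ell}{p_\ell+\lambda\gamma}\le8\lambda\gamma\sum_\ell b_\ell+8\sum_\ell\frac{b\,b_\ell}{b+k_\ell}\le8\epsilon+16g_{S_t}(\pi,x_t).$$

The last step uses (4), (6), and $s\le2\ln(1+s)$ on $[0,1]$. Since the bias is also at most $B$, we get $\mathrm{bias}_t(\pi^\star)\le8\epsilon+16\bar g_{S_t}(x_t)$.

Iterate (10) over the $n_m$ rounds and apply Markov's inequality, noting that $\Lambda/\lambda=n_m\epsilon$. Except with probability $2q$,

$$\sum_t\big(\hat Z_t(\pi)-Z_t(\pi)\big)\le n_m\epsilon\ \text{ for all }\pi,\qquad\sum_t\big(Z_t(\pi^\star)-\hat Z_t(\pi^\star)\big)\le n_m(9\epsilon+16G_m).$$

By Lemma 11(b) and (8), except with probability $2q$, the average of $Z_t(\pi)$ is within $\epsilon$ of $\mathcal R(\pi)$ for all $\pi$. ∎

**Lemma 8.** *On the events of Lemmas 6 and 7, every round of an epoch $m\ge2$ has $\mathrm{Reg}(Q_t)\le8\psi\epsilon_m$.*

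*Proof.* Let $D_0=0$ and $D_m=12\epsilon_m+16G_m$. Lemma 7 gives

$$\widehat{\mathrm{Reg}}_m(\pi^\star)\le D_m,\qquad\mathrm{Reg}(\pi)\le\widehat{\mathrm{Reg}}_m(\pi)+D_m\ \text{ for all }\pi.$$

By Lemma 6,
$$D_m\le12\epsilon_m+416\,(4\epsilon_m+D_{m-1}/\psi)\le1676\epsilon_m+D_{m-1}/4.$$
Since $\Lambda_{m-1}\le2\Lambda_m$, we have $\epsilon_{m-1}\le2\epsilon_m$. Induction gives $D_m\le2\psi\epsilon_m$. The policy $\hat\pi$ has zero empirical regret, so

$$\mathrm{Reg}(Q_t)\le\frac{\epsilon_m}{\bar K}\,\psi\,c_m(S_t)+D_{m-1}\le4\psi\epsilon_m+4\psi\epsilon_m.\qquad∎$$

In early epochs $Q_t$ depends on $x_t$, so its realized reward needs a separate argument.

**Lemma 9.** *With probability at least $1-2q$, the rounds of epoch $m$ satisfy $\sum_t[\mathcal R(Q_t)-Z_t(Q_t)]\le3n_m\epsilon$.*

*Proof.* Let $n\le2n_m$ be the number of rounds played in the epoch. In a late epoch, $Q_t$ is fixed in advance and Lemma 11(b) applies directly.

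In an early epoch, let $\bar Z_i=\frac1i\sum_{j\le i}Z_j$ and $Y_i=\max_\pi[\mathcal R(\pi)-\bar Z_i(\pi)]$. Then
$$\mathcal R(Q_i)-Z_i(Q_i)\le Y_i+[\bar Z_i(Q_i)-Z_i(Q_i)].$$
By (9), the bracketed terms are reverse martingale differences of conditional range $B$. Except with probability $q$, they sum to at most $B\sqrt{n\Lambda/2}\le n_m\epsilon$.

Lemma 11(b) gives $\mathbb E\,e^{s\sqrt i\,Y_i}\le Ne^{s^2B^2/8}$ for $s>0$. Let $h=\sum_{i\le n}i^{-1/2}\le2\sqrt n$. Then $h^{-1}\sum_iY_i$ is a convex combination of the variables $\sqrt i\,Y_i$, so it obeys the same moment bound by Jensen's inequality. Hence, except with probability $q$, we have $\sum_iY_i\le hB\sqrt{\Lambda/2}\le2n_m\epsilon$. ∎

**Summing the regret.** The regret of round $t$ is

$$[Z_t(\pi^\star)-\mathcal R(\pi^\star)]+\mathrm{Reg}(Q_t)+[\mathcal R(Q_t)-Z_t(Q_t)]+[Z_t(Q_t)-Z_t(A_t)].$$

The first and last terms are martingale differences of conditional range $B$, the last by (S1). Over epoch $m$, each sums to at most $n_m\epsilon_m$ except with probability $q_m$. Lemmas 8 and 9 bound the middle terms. Epoch 1 has regret at most $2B\le2\epsilon_1$.

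The total failure probability is at most $\sum_m15q_m<\delta$. Since $n_M\le T$ and $\Lambda_{M-j}\le(1+j)\Lambda_M$,

$$\mathrm{Regret}\le(16\psi+5)\sum_m\sqrt{Wn_m\Lambda_m}\le(16\psi+5)\sqrt{WT\ln(32N/\delta)}\ \sum_{j\ge0}\sqrt{(1+j)2^{-j}}.$$

The series converges, which proves the regret bound. ∎

## Appendix C: Proof of the Oracle Complexity Bound in Theorem 1

*Proof of Lemma 2.* For every $S$ and $x$, equation (6) and $b_\ell\le b$ give

$$\sum_{\pi\in S}g_{S-\pi}(\pi,x)\le\sum_{\pi\in S}\sum_\ell\frac{b\,b_\ell}{k_S(\pi(x)_\ell|x)}=b\,\big|\{a:k_S(a|x)>0\}\big|\le\bar K.$$

Whenever no deletion is possible, it follows that $c(S)\le2\bar K$. This holds at termination and before every insertion. Thus $|S|\le1+\bar K/(2\epsilon)$ throughout, and $F_S\le\bar K\ln(3+\bar K/\epsilon)$.

The potential $\hat{\mathbb E}_HF_S-\frac34c(S)$ starts at zero. Each update raises it by at least $c(\pi)/4\ge\epsilon$, which bounds the number of updates. The remaining claim is the stopping condition. ∎

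Both $g_S(\pi,x)$ and $\hat Z_t(\pi)$ are sums over positions $\ell$ of a function of the item in that position. Each can be encoded by $L$ oracle examples with $v=e_\ell$. So one call to AMO computes $\hat\pi$, and one call finds a violating policy in Cover or Repair if there is one. Deletions need no calls, and Repair makes at most $1+\bar K/(2\epsilon_m)$.

By (4), $\bar K/\epsilon_m\le b^{3/2}\sqrt{KT/\Lambda_M}$. The late epochs therefore use $\tilde O(1+b^{3/2}\sqrt{KT/\Lambda_M})$ calls.

An early epoch has $1/\lambda_m<4Bb^3K\kappa_m$. Using $W\ge K/b$,

$$n_m=\frac{\Lambda_m}{W\lambda_m^2}=\tilde O(B^2b^7K\Lambda_M),\qquad\frac{\bar K}{\epsilon_m}=\frac{\bar K}{W\lambda_m}=\tilde O(Bb^5K).$$

It runs Cover at most $2n_m$ times, so it uses $\tilde O(b^{12}K^2L^3\Lambda_M)$ calls. There are $O(\log 2T)$ epochs, which gives the stated total. All other work involves polynomially many policies, contexts and rankings. ∎

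## Appendix D: Proof of Theorem 2

**Lemma 10.** *In Setting I with $K\ge2L$ and $N\ge K^2$, the minimax expected regret is at least a universal constant times each of*

$$B\min\{T,\sqrt{T\ln N}\}\qquad\text{and}\qquad\min\big\{V_jT,\sqrt{KV_jT\ln N/J_j}\big\}\quad(1\le j\le L).$$

This implies the theorem. For (a), choose $j$ attaining $\Gamma(w)$. Since $T\ge K\ln N$ and $V_j\ge1$, both minima are attained by their second terms. For (b), choose $j=L$, so that $V_j=J_j=L$.

For (c), split the items into $K/d$ blocks of size $d$. Let the valid rankings be the orderings of unions of $L/d$ blocks, and give all items in a block the same feedback. This family admits $d$-exchanges. The problem is that of (b) with parameters $K/d$ and $L/d$, and with rewards multiplied by $d$.

It remains to prove Lemma 10. We take $\xi_t=0$ throughout.

### D.1 The full-information term

This is a standard Assouad argument. Let $n=\lfloor\log_2N\rfloor$ and $\theta=\frac14\min\{1,\sqrt{n/T}\}$. Contexts are uniform on $[n]$. Fix disjoint rankings $A^+$ and $A^-$, and let $\Pi$ contain all maps $[n]\to\{A^+,A^-\}$.

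Draw a hidden $s\in\{\pm1\}^n$ uniformly. On context $x$, draw a sign $\chi$ with mean $\theta s_x$. Items of $A^+$ have feedback $(1+\chi)/2$, and all other items have feedback $(1-\chi)/2$.

Let $u_t\in[-B,B]$ be the exposure that $A_t$ gives to $A^+$, minus the exposure it gives to other items. The expected regret of round $t$ is $\frac\theta2\mathbb E[B-s_{x_t}u_t]$.

Condition on $x_t=x$ and on the other coordinates of $s$. The laws of the history under $s_x=\pm1$ have relative entropy at most $4\theta^2T/n\le1/4$, even with full information. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E[s_{x_t}u_t]\le B/2$, and the expected regret is at least $\theta BT/4$. ∎

### D.2 The exploration term

Fix $j$ and write $U,V,J$ for $U_j,V_j,J_j$. Note that $1\le V\le U\le B$. If $K<2^{16}J$ or $T<2^{16}\ln N$, the claim follows from D.1. Assume neither holds, and set

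$$o^\star=6JT,\qquad h^\star=4\ln N+\frac{8Vo^\star}K,\qquad\theta^2=\frac{\ln N}{128\,h^\star},\qquad\alpha=\frac{\theta V}{8U}.$$

Then $h^\star\le VT/2$ and $\alpha\le\theta\le1/4$.

**The instances.** Designate $L-j$ items as *anchors*. The remaining $K'\ge K/2$ items form the *pool*. A context consists of $N$ independent uniformly random $j$-tuples of distinct pool items. Policy $\pi_i$ lists the $i$th tuple and then the anchors.

Anchors always have feedback $1/2+\alpha$. Given the context, pool items have independent Bernoulli feedback. Under $\mathbb P_0$ all their means are $1/2$. Under $\mathbb P_i$, item $\pi_i(x)_\ell$ instead has mean $1/2+\theta w_\ell$, for each $\ell\le j$.

Let $o_t$ be the number of pool items in $A_t$, and let $E_t$ be their total exposure. Define
$$h_{t,i}=\sum_{\ell\le j}w_\ell^2\,\mathbf 1(\pi_i(x_t)_\ell\in A_t)\le V.$$
Let $\tau_i$ be the first round at which $\sum_{t\le\tau_i}h_{t,i}\ge h^\star$. Let $\mathcal E_i$ be the event that $\tau_i\le T$ and $\sum_{t\le\tau_i}o_t\le o^\star$.

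**Regret is large outside $\mathcal E_i$.** Any $j$ items occupy at most $j$ positions, so the AM–GM inequality gives
$$\sum_{\ell\le j}w_\ell\,\phi_{A_t}(\pi_i(x_t)_\ell)\le(h_{t,i}+V)/2.$$
Under $\mathbb P_i$, the conditional expected regret of round $t$ against $\pi_i$ is therefore at least

$$\theta V-\alpha U+\alpha E_t-\frac\theta2(h_{t,i}+V)=\frac\theta2(V-h_{t,i})+\alpha E_t-\frac{\theta V}8.$$

The first two terms on the right are nonnegative. Outside $\mathcal E_i$, one of two cases occurs.

- $\sum_th_{t,i}<h^\star\le VT/2$. Then the first terms sum to at least $\theta VT/4$.
- $\sum_to_t>o^\star\ge3(J+1)T$. Any $J+1$ positions have total weight above $U$, so $E_t\ge U(o_t/(J+1)-1)$. This is trivially true if $J=L$. The second terms then sum to at least $2\alpha UT=\theta VT/4$.

Thus, if $\mathbb P_i(\mathcal E_i)\le1/4$, the expected regret under $\mathbb P_i$ is at least $\theta VT/16$. By the choice of $\theta$, this is the claimed bound. It remains to find such an $i$.

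**Few events $\mathcal E_i$ occur under $\mathbb P_0$.** A *pattern* is a set of at most $o^\star$ pairs (round, pool item). The number of patterns is at most $K^{o^\star}(1+1/K)^{KT}\le(eK)^{o^\star}$. The *score* of $\pi_i$ on a pattern is the sum of $w_\ell^2$ over all $t$ and $\ell\le j$ for which $(t,\pi_i(x_t)_\ell)$ is in the pattern.

Fix a pattern. Scores of different policies are independent. If the pattern has $o$ items in some round, any $k$ specified entries of a random tuple all lie among them with probability at most $(o/K')^k$. Expanding a product, that round multiplies $\mathbb E\,e^{\mathrm{score}}$ by at most
$$\prod_{\ell\le j}\big(1+(e^{w_\ell^2}-1)\,o/K'\big)\le e^{4Vo/K}.$$
Hence
$$\Pr(\mathrm{score}\ge h^\star)\le e^{4Vo^\star/K-h^\star}\le N^{-4}e^{-4o^\star/K}.$$

Let $r=\lceil K\ln K\rceil$. The probability that some pattern gives $r$ policies a score of at least $h^\star$ is at most
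$$(eK)^{o^\star}N^r\cdot N^{-4r}e^{-4ro^\star/K}\le1/N.$$

Consider the learner's pool observations up to the last round at which their number is at most $o^\star$. They form a single pattern, on which every $i$ for which $\mathcal E_i$ occurs scores at least $h^\star$. Therefore $\sum_i\mathbb P_0(\mathcal E_i)\le r\le K^{3/2}$, and

$$\bar q:=\frac1N\sum_i\mathbb P_0(\mathcal E_i)\le N^{-1/4}.$$

**Change of measure.** Stop the transcript after $A_{\tau_i}$ is chosen but before its feedback is seen, or at the end if $\tau_i>T$. The stopped transcript determines $\mathcal E_i$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+s)\,\|\,\mathrm{Ber}(\frac12))\le4s^2$. By the chain rule, the relative entropy of the stopped transcript under $\mathbb P_i$ with respect to $\mathbb P_0$ is at most $4\theta^2h^\star=(\ln N)/32$.

Let $\bar p=\frac1N\sum_i\mathbb P_i(\mathcal E_i)$. Data processing and joint convexity of relative entropy give $\bar p\ln(1/\bar q)-\ln2\le(\ln N)/32$. Since $N\ge K^2\ge2^{32}$,

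$$\bar p\le\frac18+\frac{4\ln2}{\ln N}\le\frac14.$$

So some $i$ has $\mathbb P_i(\mathcal E_i)\le1/4$. ∎

## Appendix E: Proof of Proposition 1

With $a_\ell=\pi(x_t)_\ell$, let
$$X_t(\pi)=\sum_{\ell:\,w_\ell\ne0}v_\ell\,\mathbf 1(a_\ell\in A_t),\qquad v_\ell=\frac{|w_\ell|(1-z_{t,\ell}(a_\ell))}{p_t(a_\ell)}.$$
Use $Q_t(\pi)\propto\exp(-\lambda\sum_{s<t}X_s(\pi))$ and draw $A_t$ by Lemma 1. Since $Q_t$ has full support, (S2) gives $p_t(a_\ell)>0$. So $X_t(\pi)$ is an unbiased estimate of $B-Z_t(\pi)$.

By (S1) and the standard exponential-weights inequality for nonnegative losses [4], the expected regret is at most
$$\frac{\ln N}\lambda+\frac\lambda2\sum_t\mathbb E\sum_\pi Q_t(\pi)X_t(\pi)^2.$$

Apply (S3) with $u_\ell=e^{sv_\ell/\beta_\ell}-1$ and let $s\downarrow0$. The two sides agree to first order in $s$. Comparing the second-order terms gives

$$\mathbb E_tX_t(\pi)^2\le(\mathbb E_tX_t(\pi))^2+\sum_\ell\frac{p_t(a_\ell)v_\ell^2}{\beta_\ell}\le B^2+\gamma\sum_\ell\frac{b_\ell}{p_t(a_\ell)}.$$

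Average over $\pi\sim Q_t$ and use (S2) and (4). The result is at most $B^2+8\gamma(K+\sum_\ell b_\ell)\le17W$. Taking $\lambda=\sqrt{2\ln N/(17WT)}$ finishes the proof. ∎

## Appendix F: Deviation Bounds

We use the following standard inequalities.

**Lemma 11.** *Let $X_1,\dots,X_n$ be adapted to a filtration, with average $\bar X$, and let $u>0$.*

*(a) If $X_i\in[0,R]$ and each conditional mean is at most $\nu$, then $\bar X\le2\nu+Ru/n$ with probability at least $1-e^{-u}$. If each conditional mean equals $\nu$, then also $\nu\le2\bar X+2Ru/n$ with probability at least $1-e^{-u}$.*

*(b) If the $X_i$ are martingale differences, each lying in a predictable interval of length $R$, then $\mathbb E\,e^{s\sum_iX_i}\le e^{ns^2R^2/8}$ for all $s$. Consequently $\sum_iX_i\le R\sqrt{nu/2}$ with probability at least $1-e^{-u}$.*

Part (a) follows from Markov's inequality together with $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$. Part (b) is the Azuma–Hoeffding inequality.

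## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[2] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

[3] H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, P. Skowron. On the complexity of extended and proportional justified representation. AAAI, 2018.

[4] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning, 2012.

[5] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.

[7] L. Erez, T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.

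[8] G. Gabbianelli, G. Neu, M. Papini. Importance-weighted offline learning done right. ALT, 2024.

[9] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. Journal of the ACM, 2006.

[10] N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA, 2014.

[11] S. Kale, L. Reyzin, R. Schapire. Non-stochastic bandit slate problems. NIPS, 2010.

[12] A. Krishnamurthy, A. Agarwal, M. Dudík. Contextual semibandits via supervised learning oracles. NIPS, 2016. arXiv:1502.05890.

[13] H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

[14] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335, 2024.

[15] K. Sankararaman, A. Slivkins. Combinatorial semi-bandits with knapsacks. AISTATS, 2018.

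[16] A. Singh, T. Joachims. Fairness of exposure in rankings. KDD, 2018.

[17] N. M. Vural, H. Gokcesu, K. Gokcesu, S. Kozat. Minimax optimal algorithms for adversarial bandit problem with multiple plays. arXiv:1911.11122, 2019.
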